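# Incommensurate Attractors Identify Analytic Latent Flows from Unpaired Snapshots Unless the Population Is Phase-Symmetric

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired snapshots show how a cell population moves, but not how its cells move. Existing identifiability guarantees close this gap by requiring gradient dynamics, linear dynamics, or a generic initial population. We show that an attractor can replace these requirements.

Consider a deterministic real-analytic latent flow with an unknown growth rate and an unknown embedding decoder. Suppose it has a stable equilibrium with rationally independent eigenvalues, and that the population has positive, finite growth-weighted mass on an explicit full-measure subset of the basin. Then the snapshots on any time interval, including their total masses, determine the entire model up to latent coordinates, unless the population is invariant under a continuous rotation of the phases of the oscillatory modes. This exception is unavoidable when the attractor is global. It disappears when the eigenvalues are real, or when a non-resonant saddle feeds the attractor transversally. Rational independence cannot be dropped.

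Among models whose populations are compactly supported in the basin, we also remove injectivity of the decoder. This needs an observability condition and a moment condition, the latter automatic for real eigenvalues. For such populations, with no growth and an immersive decoder, a fixed number of noisy late snapshots of $n$ cells each estimates the directed regulatory Jacobian at the attractor at rate $n^{-1/2+\epsilon}$.

## 1 Introduction

Sequencing destroys the cells it measures, so a developmental time course consists of **unpaired snapshots**. Any motion that preserves every snapshot is invisible in such data, and proliferation can imitate transport [2]. Both ambiguities affect the Jacobian of the velocity field, which is the usual dynamical description of a gene regulatory network (GRN).

Sun and Zhang [1] model development by a latent flow in which feedback drives cells toward fate attractors, and they prove that the resulting GRN is identifiable. However, the attractors play no role in their identification of the velocity field. That argument rests on an isometric decoder and a least-action principle, and the latter makes the latent Jacobian symmetric (Remark 1). Their model therefore raises a question that their theorem leaves open: **does convergence to an attractor itself make directed regulation identifiable?**

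For analytic flows we answer this question and describe the exceptional populations. A perturbation that is invisible in the snapshots remains invisible when it is transported by the flow. Near an attractor with rationally independent eigenvalues, this transport separates the perturbation into monomial pieces, each of which must be invisible on its own. Each nonzero piece then forces a linear symmetry of the population. For a population of finite mass, the only such symmetries are phase rotations.

The contributions are as follows.

1. For analytic models with embedding decoders, we prove identifiability of velocity, growth and decoder from **every population without phase symmetry**, given an incommensurate attractor and a mass condition (Theorem 1). The competing model is not assumed to have an attractor. A transversal fate decision removes the symmetry exception (Theorem 2), and the spectral condition is sharp (Proposition 5).
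2. For populations committed to one attractor, we prove that snapshots determine the law of whole trajectories through a **non-injective decoder**, under observability and moment conditions on both models (Theorem 3). One gene can suffice.
3. For committed populations without growth, we give a **finite-sample guarantee** for the GRN at the attractor. It needs finite smoothness, an immersive decoder, a second-moment condition and finitely many non-resonance conditions (Theorem 4).

## 2 Related Work

**Identifiability from marginals.** Weinreb et al. [2] describe the ambiguities caused by rotation and growth. Gradient drifts are identifiable with known noise [3], and jointly with the diffusivity exactly when the population is not stationary [4]. The closest precedent for Theorem 1 is the work of Guan et al. [5], who show that a linear SDE can fail to be identifiable *among linear SDEs* only if its initial law has a generalized rotational symmetry.

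For nonlinear, non-gradient dynamics, Botvinick-Greenhouse and Yang [6] use finitely many generic densities. Nguyen and Malysheva [7] give a rank condition on the observed scores. Yu and Li [8] prove identifiability of uniformly elliptic SDEs for a comeager set of initial densities, and note that it cannot hold for all of them. We treat deterministic flows, so we do not subsume the results on diffusions. In this setting we obtain an explicit criterion for a *given* population, which may be singular, against nonlinear competitors with unknown growth.

**Partial observation.** Zeng et al. [9] use moments to recover the initial law of a *known* linear system from output distributions. An et al. [10] learn an observation function when the latent process is *known*. In Theorem 3 the dynamics, dimension, growth, decoder and initial law are all unknown. It is a snapshot analogue of the uniqueness of minimal realizations [11].

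**Classical tools.** We use Poincaré–Sternberg linearization [12, 13], its extension to a basin [14], Frobenius solutions [15], analytic unstable manifolds [16], Fisher's notion of reproductive value, and Prony's annihilating polynomials. The idea that a symmetry near a sink need not extend past a saddle comes from the theory of centralizers [17].

## 3 Model

**Latent Dynamics.** A model is a tuple $\theta=(v,r,\Phi,\mu)$. Here $v$ is a complete vector field on $\mathbb R^d$ with flow $\phi_t$, the function $r$ is a net growth rate, and $\mu$ is a finite Borel measure. We write $J_f$ for the Jacobian of a map $f$. The feedback-controlled field of [1] is

$$v(z)=g(z)+\mathbf B\,(M(z)-z),\tag{1}$$

with $M$ a softmax combination of prototypes. It is analytic and complete whenever $g$ is analytic and Lipschitz. Our results do not require this form. The latent population $\rho_t$ is defined by

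$$\int f\,d\rho_t=\int f(\phi_tz)\exp\Big(\int_0^t r(\phi_sz)\,ds\Big)\,d\mu(z).\tag{2}$$

**Observations.** The decoder $\Phi:\mathbb R^d\to\mathbb R^G$ returns expression levels and, if available, spatial coordinates. The snapshot at time $t$ is the measure $p_t=\Phi_\#\rho_t$, including its total mass. A model is *analytic* if $v$, $r$ and $\Phi$ are real-analytic.

A map $T$ *identifies* $\theta$ with a second model $\tilde\theta$, of latent dimension $\tilde d$, if

$$\tilde\Phi\circ T=\Phi,\qquad \tilde v\circ T=J_T\,v,\qquad \tilde r\circ T=r,\qquad \tilde\mu=T_\#\mu .\tag{3}$$

The two models then produce the same decoded trajectories with the same weights.

**Remark 1 (What least action excludes).** The minimum-energy field used in [1] lies in the $L^2(\rho_t)$-closure of the gradients. If it is smooth and the density is positive and continuous, it is curl-free. Then $J_v$ and the normalized feedback matrix $\mathbf B=-\mathbb E[J_v]$ are symmetric, which excludes a latent activator–repressor loop.

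## 4 Identifiability Theory

### 4.1 Assumptions & Identifiability Theorem

**Assumption 1 (Incommensurate Attractor).** There is a point $P$ with $v(P)=0$ such that the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A=J_v(P)$ have negative real parts and are linearly independent over $\mathbb Q$.

Independence holds for almost every matrix. Indeed, for each nonzero $k\in\mathbb Z^d$, the product $\prod_\sigma\sum_j k_j\lambda_{\sigma(j)}$ over permutations is a nonzero polynomial in the entries.

Let $\mathcal B$ be the basin of $P$. Assumption 1 implies that the eigenvalues are distinct and that $\lambda_j\ne\alpha\cdot\lambda$ for all $\alpha\in\mathbb N^d$ with $|\alpha|\ge2$. Poincaré's theorem [12] then linearizes an analytic flow near $P$. Extending along trajectories [14] gives an analytic diffeomorphism

$$K:\mathcal B\to\mathbb R^d,\qquad K(P)=0,\qquad J_K(P)=I,\qquad K\circ\phi_t=e^{tA}K.\tag{4}$$

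Choose nonzero complex linear forms $u_1,\dots,u_d$ with $u_j(e^{tA}y)=e^{\lambda_jt}u_j(y)$. We call them the *modes*. Define $j^*$ by $\lambda_{j^*}=\overline{\lambda_j}$, and take $u_{j^*}=\overline{u_j}$. We also write $u_j$ for $u_j\circ K$. Put

$$U=\{y\in\mathbb R^d:\ u_1(y)\cdots u_d(y)\neq0\}.$$

With $r_*=r(P)$, define the reproductive value and the weighted population in linear coordinates by

$$R(z)=\exp\int_0^\infty\big(r(\phi_sz)-r_*\big)\,ds,\qquad \nu=K_\#\big(R\,\mu|_{\mathcal B}\big).\tag{5}$$

**Assumption 2 (Mass).** $0<\nu(U)<\infty$.

The lower bound holds for every density that charges $\mathcal B$, and for a point mass at almost every point of $\mathcal B$. The upper bound holds if $r=0$, or if $\mu$ is compactly supported in $\mathcal B$. The population may also occupy other basins and their boundaries.

**Definition (Phase symmetry).** A *phase rotation* is a one-parameter group $u_j\mapsto e^{is\omega_j}u_j$, $s\in\mathbb R$, where $\omega\in\mathbb R^d\setminus\{0\}$ and $\omega_{j^*}=-\omega_j$. The population is *phase-symmetric* if some phase rotation preserves $\nu|_U$.

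If the eigenvalues are real, there are no phase rotations. This covers every attractor with a triangular Jacobian, as in an acyclic network.

**Theorem 1 (Identifiability from an attractor).** *Let $\theta$ and $\tilde\theta$ be analytic models whose decoders are proper embeddings, and let $\theta$ satisfy Assumptions 1 and 2. Suppose that $p_t=\tilde p_t$ for all $t$ in a nonempty open interval. Then $T=\tilde\Phi^{-1}\circ\Phi$ is a well-defined proper analytic embedding, and a diffeomorphism if $\tilde d=d$. Moreover:*

*(a) Fate is identified: $z\in\mathcal B$ if and only if $\tilde\phi_t(Tz)\to T(P)$ as $t\to\infty$.*

*(b) If the population is not phase-symmetric, then (3) holds on all of $\mathbb R^d$.*

*(c) Conversely, if the population is phase-symmetric and $\mathcal B=\mathbb R^d$, some analytic model has the same decoder, the same snapshots at all times, and a different velocity field. It has no growth if $\theta$ has none.*

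The interval may be arbitrarily short, and the cells may be far from $P$ throughout it. The proof is in Appendix A.2.

**Remark 2 (Smooth models).** Suppose the two models are only $C^\infty$, their decoders have the same image, and their snapshots agree for all large $t$. Steps 2–4 of the proof still apply, with Sternberg's linearization [13]. Without phase symmetry, they show that the two velocity fields have the same Taylor series at $P$.

### 4.2 Fate Decisions Remove the Exception

When several fates are available, a rotation around one attractor must extend analytically past the saddles that bound its basin. Finitely many non-vanishing conditions rule this out.

Let $Q$ be an equilibrium whose Jacobian has eigenvalues $\kappa_1>0$ and $\operatorname{Re}\kappa_j<0$ for $j\ge2$. Suppose that $(\kappa_i-\kappa_j)/\kappa_1\notin\mathbb Z$ for $i\ne j$. A branch of its unstable curve can be written $\gamma(t)=\Gamma(e^{\kappa_1t})$, with $\Gamma$ analytic, $\Gamma(0)=Q$ and $\Gamma'(0)\ne0$ [16]. The variational equation $\dot\eta=J_v(\gamma(t))\eta$ has a basis of Frobenius solutions [15, Ch. 4]

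$$\eta_j(t)=e^{\kappa_jt}\,h_j(e^{\kappa_1t}),$$

where $h_j$ is analytic at $0$ and $h_j(0)$ is an eigenvector for $\kappa_j$.

**Assumption 3 (Transversal Fate Decision).** There is such a saddle with $\gamma\subset\mathcal B$, and no column of the matrix $\Theta_{ij}=\nabla|u_i|^2(\gamma(0))\cdot\eta_j(0)$ is zero.

In words, no Frobenius direction of the saddle arrives tangent to all the level sets of the amplitudes $|u_i|$. Section 6 gives an example.

**Theorem 2 (No exceptional populations).** *In the setting of Theorem 1, suppose that $\theta$ also satisfies Assumption 3. Then (3) holds on $\mathbb R^d$, whether or not the population is phase-symmetric.*

The proof is in Appendix A.3.

### 4.3 Non-Injective Decoders

Write $m_\alpha=\int u^\alpha\,d\nu$ for $\alpha\in\mathbb N^d$.

**Assumption 4 (Commitment & Visibility).**

- (i) $\mu$ has compact support in $\mathcal B$.
- (ii) $J_\Phi(P)$ annihilates no complex eigenvector of $A$.
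- (iii) $m_{2\alpha}\neq0$ for every $\alpha\in\mathbb N^d$.

Condition (ii) is the usual observability condition, and it can hold with $G=1$. For real eigenvalues, (iii) follows from $\nu(U)>0$. For complex eigenvalues, it holds for almost every translate of any nonzero compactly supported $\nu$, since each $m_{2\alpha}$ is a nonzero polynomial in the translation.

**Theorem 3 (Snapshots determine trajectories).** *Let $\theta$ and $\tilde\theta$ be analytic models that both satisfy Assumptions 1 and 4. Suppose that $p_t=\tilde p_t$ on a set of times with a finite accumulation point. If both spectra are real, any infinite subset of $[0,\infty)$ may be used instead. Then $d=\tilde d$, and an analytic diffeomorphism $T:\mathcal B\to\tilde{\mathcal B}$ satisfies (3).*

The proof is in Appendix A.4.

### 4.4 Biological Interpretability: Directed Regulation

Under Theorem 1(b) or Theorem 2, the observed velocity $v_X=J_\Phi v$ is identified on the whole decoded manifold, and so is its derivative along that manifold. Future snapshots are therefore determined, as is the response to any displacement of a cell within the manifold. Such extrapolation is listed as an open direction in [1].

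At the attractor, decoder curvature contributes nothing because $v(P)=0$. With $^+$ denoting the pseudoinverse, the regulatory Jacobian there is exactly

$$\mathbf J=J_\Phi(P)\,A\,J_\Phi(P)^{+}.\tag{6}$$

No symmetry is imposed on $A$.

If $\tilde d=d$ and both decoders are also scaled isometries, then $T$ is a similarity by [1, Lemma 3]. For the models covered here, the conclusion of [1, Theorem 1] thus holds without its least-action assumption.

## 5 Estimation

Analytic continuation is unstable, but recovering (6) does not require it. Take $r=0$ and $\Psi=\Phi\circ K^{-1}$. A cell sampled at time $t$ is recorded as

$$X=\Psi(e^{tA}Y)+\varepsilon,\qquad Y\sim\nu .$$

The noise $\varepsilon$ is centered and independent of $Y$. Its law is unknown and does not depend on $t$. Let $\partial_j$ be the constant complex vector fields dual to the modes, so that $\partial_ju_k=\delta_{jk}$.

**Model Class.** Fix $d,G$, numbers $\Lambda,L\geq1$, and an integer $N>2\Lambda$. Let $\mathcal C$ consist of the models satisfying the following conditions.

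- **Spectrum.** $\operatorname{Re}\lambda_j\le-1$ and $|\lambda_j|\le\Lambda$. Also $|k\cdot\lambda|\ge1/L$ for all $k\in\mathbb Z^d$ with $0<\|k\|_1\le N^2+4$.
- **Decoder.** The modes are scaled so that the vectors $c_j=\partial_j\Psi(0)$ have unit length. The matrix $\mathbf V=(c_1,\dots,c_d)$ has full column rank, with smallest singular value at least $1/L$. On $\{\max_j|u_j|\le L\}$ we have $|\partial^\alpha\Psi|\le L$ for $|\alpha|\le N$.
- **Population and noise.** $\nu$ is a probability measure on that set, $|\mathbb E\,u_j(Y)^2|\ge1/L$ for every $j$, and $\mathbb E|\varepsilon|^4\le L$.

No density is required of the population.

**Design and Estimator.** Let $m=\binom{N-1+d}{d}$. Sample $n$ independent cells at each of the times

$$t_k=\frac{\log n}{2N}+\frac{k}{N\Lambda},\qquad k=0,\dots,2m-1 .$$

Choose a model in $\mathcal C$ whose first and second moments at these times are closest to the empirical ones in the maximum norm, up to a tolerance $n^{-1/2}$. To make this choice measurable, restrict it to a countable subfamily with dense moment vectors. Let $\hat{\mathbf J}$ be the matrix (6) of the chosen model.

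**Theorem 4 (Near-parametric recovery).** *There is $C=C(d,G,\Lambda,L,N)$ such that, for all $n\ge1$,*

$$\sup_{\mathcal C}\ \mathbb E\,\|\hat{\mathbf J}-\mathbf J\|\le C\,n^{-1/2+\Lambda/N}.$$

The number of snapshots does not depend on $n$. For $C^\infty$ models satisfying Assumption 1, $N$ may be taken arbitrarily large, with $L$ depending on $N$. The proof is in Appendix B.

## 6 Examples and Sharpness

**Proposition 5 (Sharpness).** *Consider models with $r=0$ and $\Phi=\mathrm{id}$.*

*(a) Let $A$ be a real matrix, diagonalizable over $\mathbb C$, whose eigenvalues have negative real parts. The following are equivalent.*

- *Every analytic flow having an equilibrium with Jacobian $A$ is determined among analytic flows by its snapshots, for every initial density that charges the basin.*
- *The eigenvalues of $A$ are real and rationally independent.*

*(b) If $d\ge2$, then for every analytic flow satisfying Assumption 1 there are a density in $\mathcal B$ and a different $C^\infty$ flow with the same snapshots.*

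The proof is in Appendix A.5.

**A spurious edge at resonance.** The fields

$$(-z_1,\ -2z_2)\qquad\text{and}\qquad(-z_1+2z_2,\ -2z_2-4z_1^3)$$

produce the same snapshots from any density that is a function of $z_1^4+z_2^2$. At the attractor, only the second has an edge from gene 2 to gene 1.

**An oscillatory fate with no exceptional population.** On $\mathbb R\times\mathbb C$, take

$$\dot x=\sin x+\sin^2x\,\operatorname{Re}\zeta,\qquad\dot\zeta=\lambda\zeta,$$

where $\operatorname{Re}\lambda\in(-1,0)$ is irrational and $\operatorname{Im}\lambda\neq0$. The attractor $P=(\pi,0)$ satisfies Assumption 1. The saddle $Q=(0,0)$ is joined to it by the orbit with $\sin x=\operatorname{sech}t$ and $\zeta=0$.

The Frobenius solution with $(\delta\zeta,\delta\bar\zeta)=(e^{\lambda t},0)$ has

$$\delta x=\tfrac12\operatorname{sech}t\int_{-\infty}^te^{\lambda s}\operatorname{sech}s\,ds .$$

Along the orbit, the real mode $u_1$ is nonzero and can be normalized to have gradient $(1,0)+O(e^{-t})$. The constant $e^t\,\nabla u_1\cdot\eta(t)$ therefore equals $\lim_{t\to\infty} e^t\delta x=\pi/\cos(\pi\lambda/2)\neq0$. The other two Frobenius solutions are the conjugate one and $\dot\gamma$, and $\nabla u_1\cdot\dot\gamma=-u_1\neq0$. Hence Assumption 3 holds.

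## 7 Discussion

**Conclusion.** For analytic flows, an incommensurate attractor does the work that [1] assigns to least action and isometry. Under the mass condition, phase symmetry is the only obstruction for embedding decoders, and real eigenvalues or a transversal fate decision remove it.

**Limitations and Prospects.** The dynamics are deterministic and autonomous, and all slices must be expressed in common coordinates. Theorems 1–3 use infinitely many exact snapshots and analyticity, so they do not cover ReLU networks. Identifying growth uses total masses. Theorem 4 concerns only the Jacobian at the attractor. Its constant and its number of snapshots grow quickly with $d$ and $N$, and we give no efficient algorithm for the moment fit. Limit cycles and intrinsic noise are not treated.

## References

[1] J. Sun and K. Zhang. Identifiable feedback-controlled latent flow for unpaired single-cell spatio-temporal dynamics. *NeurIPS*, 2026. arXiv:2612.35877.

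[2] C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky, and A. M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*, 115, 2018.

[3] H. Lavenant, S. Zhang, Y.-H. Kim, and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Annals of Applied Probability*, 34, 2024.

[4] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. *AISTATS*, 2026.

[5] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. *JMLR*, 27, 2026.

[6] J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671, 2026.

[7] N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

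[8] P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

[9] S. Zeng, S. Waldherr, C. Ebenbauer, and F. Allgöwer. Ensemble observability of linear systems. *IEEE Transactions on Automatic Control*, 61, 2016.

[10] Q. An, Y. Kevrekidis, F. Lu, and M. Maggioni. Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242, 2022.

[11] H. J. Sussmann. Existence and uniqueness of minimal realizations of nonlinear systems. *Mathematical Systems Theory*, 10, 1977.

[12] V. I. Arnold. *Geometrical Methods in the Theory of Ordinary Differential Equations*. Springer, 1988.

[13] S. Sternberg. Local contractions and a theorem of Poincaré. *American Journal of Mathematics*, 79, 1957.

[14] Y. Lan and I. Mezić. Linearization in the large of nonlinear systems and Koopman operator spectrum. *Physica D*, 242, 2013.

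[15] E. A. Coddington and N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[16] X. Cabré, E. Fontich, and R. de la Llave. The parameterization method for invariant manifolds III. *Journal of Differential Equations*, 218, 2005.

[17] N. Kopell. Commuting diffeomorphisms. In *Global Analysis*, Proceedings of Symposia in Pure Mathematics 14, 1970.

# Appendix

## A Details on Identifiability Theory

### A.1 Preliminaries

The function $R$ is analytic on $\mathcal B$. Near $0$, the function $r\circ K^{-1}-r_*$ extends holomorphically to a polydisc in the modes and is $O(|u|)$. The flow contracts this polydisc, so the integral in (5) converges uniformly there. The identity

$$R(\phi_tz)\exp\int_0^tr(\phi_sz)\,ds=e^{r_*t}R(z)\tag{7}$$

then gives analyticity on all of $\mathcal B$. In the $C^\infty$ case, smoothness follows by differentiating under the integral in linear coordinates. By (2) and (7), for $F\in C_c(\mathbb R^d)$,

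$$\int_{\mathcal B} R\cdot(F\circ K)\,d\rho_t=e^{r_*t}\int F(e^{tA}y)\,d\nu(y).\tag{8}$$

We write $h(t)\sim\sum_sa_se^{st}$ if the exponents are distinct, only finitely many lie in each half-plane $\operatorname{Re}s\ge-c$, and for every $c$

$$h(t)-\sum_{\operatorname{Re}s\ge-c}a_se^{st}=o(e^{-ct})\qquad(t\to\infty).$$

Let $[F]_\alpha$ denote the Taylor coefficient of $u^\alpha$ in $F$ at $0$. Under Assumption 1 the numbers $\alpha\cdot\lambda$, $\alpha\in\mathbb Z^d$, are distinct. Taylor's theorem gives, locally uniformly in $y$,

$$F(e^{tA}y)\sim\sum_{\alpha\in\mathbb N^d}[F]_\alpha\,u(y)^\alpha\,e^{t\,\alpha\cdot\lambda}.\tag{9}$$

**Lemma 6 (Uniqueness of expansions).** *If $h\sim\sum a_se^{st}$ and $h(t)=0$ for all large $t$, then every $a_s$ is zero. If the exponents are real, it suffices that $h$ vanish along a sequence tending to infinity.*

*Proof.* Otherwise, choose $s$ of maximal real part with $a_s\ne0$. Then $e^{-st}h(t)$ is the sum of $a_s$, finitely many terms $ae^{i\omega t}$ with real $\omega\neq0$, and $o(1)$. Its long-time average is $a_s$, a contradiction. For real exponents there are no oscillating terms, and $e^{-st}h(t)\to a_s$. □

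**Lemma 7 (One arc suffices).** *Let $v$ be analytic and satisfy Assumption 1. Let $S\subset\mathbb R^d$ be closed and locally a common zero set of analytic functions. If $z_0\in K^{-1}(U)$ and $\phi_tz_0\in S$ for all $t$ in a nonempty open interval, then $S=\mathbb R^d$.*

*Proof.* By the identity theorem, a closed, locally analytic subset of a connected manifold is the whole manifold once it has an interior point. Applied to $\{t:\phi_tz_0\in S\}$, this shows that $S$ contains the whole orbit, and hence $P$.

Let $f$ be one of the functions defining $S$ near $P$. By (9) and Lemma 6, $[f\circ K^{-1}]_\alpha\,u(z_0)^\alpha=0$ for all $\alpha$. Thus $f$ vanishes near $P$, and $S$ has an interior point. □

### A.2 Proof of Theorem 1

Let $I$ be the observation interval.

**Step 1: A common latent space.** By Assumption 2, there is $z_0\in\operatorname{supp}\mu\cap K^{-1}(U)$. For $t\in I$, the point $\Phi(\phi_tz_0)$ lies in $\operatorname{supp}p_t$, hence in the closed analytic submanifold $\tilde\Phi(\mathbb R^{\tilde d})$. Lemma 7 gives $\Phi(\mathbb R^d)\subset\tilde\Phi(\mathbb R^{\tilde d})$. So $T$ is a proper analytic embedding, and $\tilde\rho_t=T_\#\rho_t$ for $t\in I$. If $\tilde d=d$, its image is open and closed, so $T$ is onto.

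Every $\tilde v$-trajectory starting in $\operatorname{supp}\tilde\mu$ lies in $T(\mathbb R^d)$ during $I$. Hence $\tilde v$ is tangent to $T(\mathbb R^d)$ at each point of $\operatorname{supp}\tilde\rho_t$ for $t\in I$, including $T(\phi_tz_0)$. Tangency is an analytic condition, so by Lemma 7 it holds on all of $T(\mathbb R^d)$.

This closed submanifold is therefore invariant and carries $\tilde\mu$. Restricting $\tilde\theta$ to it and pulling back by $T$, we may assume that $T=\mathrm{id}$ and $\rho_t=\tilde\rho_t$ on $I$.

**Step 2: Transporting the discrepancy.** Put $w=\tilde v-v$ and $b=\tilde r-r$. Differentiating (2) for both models gives

$$\int(w\cdot\nabla f+bf)\,d\rho_t=0\qquad(f\in C_c^\infty,\ t\in I).$$

In linear coordinates, define

$$\hat w=(J_Kw)\circ K^{-1},\qquad\hat b=(b+w\cdot\nabla\log R)\circ K^{-1},\qquad\hat w_j=u_j(\hat w).$$

For complex $F\in C_c^\infty(\mathbb R^d)$, take $f=R\cdot(F\circ e^{-tA}\circ K)$, extended by zero outside $\mathcal B$. By (8),

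$$\int\Big(\sum_je^{-\lambda_jt}\,\hat w_j(e^{tA}y)\,\partial_jF(y)+\hat b(e^{tA}y)\,F(y)\Big)d\nu(y)=0\tag{10}$$

for $t\in I$. The coefficients are jointly analytic in $(t,y)$, the function $F$ has compact support, and $\nu$ is locally finite. So the left side is analytic in $t$, and (10) holds for all real $t$.

**Step 3: Separating monomials.** For $\alpha\in\mathbb Z^d$, set

$$c_{\alpha j}=[\hat w_j]_{\alpha+e_j},\qquad b_\alpha=[\hat b]_\alpha,\qquad\xi_\alpha=\sum_jc_{\alpha j}\,u_j\partial_j,$$

where a Taylor coefficient with a negative index is zero. By (9), the coefficient of $e^{t\alpha\cdot\lambda}$ in (10) is $\int u^\alpha(\xi_\alpha F+b_\alpha F)\,d\nu$. It vanishes by Lemma 6.

For $F\in C_c^\infty(U)$, we may replace $F$ by $u^{-\alpha}F$. This gives

$$\int(\xi_\alpha F+\sigma_\alpha F)\,d\nu=0,\qquad\sigma_\alpha=b_\alpha-\sum_j\alpha_jc_{\alpha j}.\tag{11}$$

**Step 4: Each monomial gives a symmetry.** The real and imaginary parts of $\xi_\alpha$ are real vector fields of the form $\xi=\sum_ja_ju_j\partial_j$ with $a_{j^*}=\overline{a_j}$. The flow $g_s$ of such a field is $u_j\mapsto e^{sa_j}u_j$, and it preserves $U$.

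Take $F$ real in (11). Each of the two parts $\xi$ then satisfies $\int(\xi F+\sigma F)\,d\nu=0$, where $\sigma$ is the corresponding part of $\sigma_\alpha$. Applying this to $F\circ g_s$ and integrating in $s$ gives

$$(g_s)_\#\,\nu|_U=e^{-s\sigma}\,\nu|_U .$$

Since $0<\nu(U)<\infty$, we get $\sigma=0$. The image of $\nu|_U$ under $\log|u_j|$ is then a nonzero finite measure invariant under every translation by $s\operatorname{Re}a_j$. Hence $\operatorname{Re}a_j=0$.

We conclude that, for every $\alpha$:

- each part of $\xi_\alpha$ is zero or generates a phase rotation preserving $\nu|_U$;
- $b_\alpha=\sum_j\alpha_jc_{\alpha j}$.

In particular, if all $\xi_\alpha$ vanish, then $w$ and $b$ have zero Taylor series at $P$.

**Step 5: Parts (a) and (b).** Without phase symmetry, all $\xi_\alpha$ vanish. Analyticity then gives $w=0$ and $b=0$ on $\mathbb R^d$. The evolution (2) is invertible, so $\tilde\mu=\mu$. This proves (b).

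In general, phase rotations preserve amplitudes, so $\xi_\alpha|u_j|^2=0$ for all $\alpha$ and $j$. The Taylor series of $\hat w\cdot\nabla|u_j|^2$ is $\sum_\alpha u^\alpha\,\xi_\alpha|u_j|^2=0$. Therefore

$$w\cdot\nabla|u_j|^2=0\quad\text{on }\mathcal B,\qquad j=1,\dots,d.\tag{12}$$

Along a $\tilde v$-trajectory in $\mathcal B$, each $|u_j|^2$ is thus multiplied by $e^{2t\operatorname{Re}\lambda_j}$. The sublevel sets of $\sum_j|u_j|^2$ are compact in $\mathcal B$. So the trajectory cannot leave $\mathcal B$ in either time direction, and it converges to $P$. Conversely, a $\tilde v$-trajectory converging to $P$ meets $\mathcal B$, and hence lies in it. This proves (a).

**Step 6: Part (c).** Let $e^{s\Omega}$ be a phase rotation preserving $\nu|_U$, and put $q=\prod_j|u_j|^2$. In linear coordinates, define

$$\tilde v(y)=Ay+q(y)\,\Omega y .$$

Since $\Omega$ commutes with $A$ and its flow preserves $q$, this field is complete, with flow

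$$y\mapsto e^{tA}e^{s_t(y)\Omega}y,\qquad s_t(y)=\int_0^tq(e^{\tau A}y)\,d\tau .$$

The function $s_t$ is constant on rotation orbits and vanishes outside $U$. For every test function $F$, we therefore have

$$\int s_t\,\Omega y\cdot\nabla F\,d\nu=\int_U\Omega y\cdot\nabla(s_tF)\,d\nu=0 .$$

So the field $s_t(y)\Omega y$ preserves $\nu$, and so does its time-one map $y\mapsto e^{s_t(y)\Omega}y$.

Pull $\tilde v$ back by $K$, keep $\Phi$ and $\mu$, and set $\tilde r=r_*-\tilde v\cdot\nabla\log R$. Then (7) holds for $(\tilde v,\tilde r)$, and hence (8) holds for $\tilde\rho_t$. Thus $\tilde\rho_t=\rho_t$ for all $t$. If $r=0$, then $R=1$ and $\tilde r=0$. □

### A.3 Proof of Theorem 2

By Steps 4 and 5 above, it suffices to show that an analytic field $w$ on $\mathbb R^d$ satisfying (12) is zero. Suppose it is not.

Choose analytic coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ near $Q$ in which $\Gamma(x)=(x,0)$. Expand the $\mathbb R^d$-valued function $w$ as $\sum_\beta y^\beta w_\beta(x)$. Choose $\beta$ of minimal degree with $w_\beta\not\equiv0$.

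For small $x>0$, the point $\Gamma(x)$ lies in the open set $\mathcal B$. Apply $\partial_y^\beta$ to (12) at $y=0$. By minimality of $\beta$,

$$w_\beta(x)\cdot\nabla|u_i|^2(\Gamma(x))=0 .$$

The vectors $h_j(x)$ form a basis for small $x$, so $w_\beta=\sum_ja_jh_j$ with each $a_j$ analytic at $0$. Differentiating $|u_i|^2\circ\phi_t=e^{2t\operatorname{Re}\lambda_i}|u_i|^2$ in the direction $\eta_j(0)$ gives

$$\nabla|u_i|^2(\gamma(t))\cdot\eta_j(t)=e^{2t\operatorname{Re}\lambda_i}\,\Theta_{ij}.$$

Substituting $x=e^{\kappa_1t}$, we find that for all sufficiently negative $t$,

$$\sum_j\Theta_{ij}\,e^{-\kappa_jt}\,a_j(e^{\kappa_1t})=0 .$$

The exponents $k\kappa_1-\kappa_j$, with $k\in\mathbb N$ and $1\le j\le d$, are distinct. Lemma 6 with time reversed gives $\Theta_{ij}a_j\equiv0$ for all $i,j$. No column of $\Theta$ is zero, so every $a_j$ vanishes. This contradicts $w_\beta\not\equiv0$. □

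### A.4 Proof of Theorem 3

**Lemma 8.** *Let $\mathsf E,\mathsf F$ be square matrices with nonnegative entries and all row sums at least $2$. If $\mathsf{EF}=4I$, then $\mathsf E$ is twice a permutation matrix.*

*Proof.* If $\mathsf E_{jk}>0$, then row $k$ of $\mathsf F$ is supported in column $j$. Since $\mathsf F$ is invertible, at most one of its rows has this property. So row $j$ of $\mathsf E$ has exactly one nonzero entry $\mathsf E_{jk}$. Both $\mathsf E_{jk}$ and $\mathsf F_{kj}$ are at least $2$, and their product is $4$, so both equal $2$. Invertibility of $\mathsf E$ finishes the proof. □

**Step 1: Moment expansions.** Put $\Psi=\Phi\circ K^{-1}$ and $W=(1/R)\circ K^{-1}$, so that $W(0)=1$. Since $\nu$ has compact support, (8) and (9) give, for every polynomial $f$,

$$e^{-r_*t}\int f\,dp_t\sim\sum_\alpha[W\cdot(f\circ\Psi)]_\alpha\,m_\alpha\,e^{t\alpha\cdot\lambda}.\tag{13}$$

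The left side is analytic in $t$. If the observation times have a finite accumulation point, the moments of the two models therefore agree for all $t$. Otherwise both spectra are real, and the moments agree along a sequence tending to infinity. Lemma 6 applies to their difference in either case.

The total mass is $e^{r_*t}(m_0+o(1))$ with $m_0>0$, so $r_*=\tilde r_*$. The normalized mean converges to $\Phi(P)$, so $\Phi(P)=\tilde\Phi(\tilde P)$. Translate this point to $0$.

By Assumption 4(ii), almost every $a\in\mathbb R^G$ makes all the linear coefficients of $\psi=a\cdot\Psi$ and $\tilde\psi=a\cdot\tilde\Psi$ nonzero. Fix such an $a$, and rescale the modes so that these coefficients equal $1$. The rescaling respects conjugation and Assumption 4(iii). Now $\psi=\ell+O(|u|^2)$ with $\ell=u_1+\dots+u_d$, and likewise for $\tilde\psi$.

**Step 2: Dimension and spectrum.** Take $f=(a\cdot x)^2$ in (13). Only indices with $|\alpha|\geq2$ contribute, and the exponent $2\lambda_j$ has coefficient $m_{2e_j}\neq0$. It must therefore occur in the expansion for $\tilde\theta$. The same holds with the models exchanged. Hence

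$$2\lambda=\mathsf E\tilde\lambda,\qquad2\tilde\lambda=\mathsf F\lambda$$

for nonnegative integer matrices with row sums at least $2$. Rational independence gives $\mathsf{EF}=4I_d$ and $\mathsf{FE}=4I_{\tilde d}$, so $d=\tilde d$. By Lemma 8, $\lambda=\tilde\lambda$ after relabeling. Identify the two linearized spaces through $u_j=\tilde u_j$. This is a real linear isomorphism intertwining $A$ and $\tilde A$.

**Step 3: The population.** Take $f=(a\cdot x)^{|\alpha|}$. The coefficient of $e^{t\alpha\cdot\lambda}$ in (13) is $(|\alpha|!/\alpha!)\,m_\alpha$. Thus $m_\alpha=\tilde m_\alpha$ for all $\alpha$, and compact support gives $\nu=\tilde\nu$. By Assumption 4(iii), for every polynomial $f$,

$$[W\cdot(f\circ\Psi)]_\alpha=[\tilde W\cdot(f\circ\tilde\Psi)]_\alpha\qquad\text{for all }\alpha\in(2\mathbb N)^d.\tag{14}$$

**Step 4: Decoder and growth.** Let $(\alpha)_\beta=\prod_j\alpha_j(\alpha_j-1)\cdots(\alpha_j-\beta_j+1)$. These falling factorials are linearly independent polynomials in $\alpha$. The multinomial theorem gives

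$$[\ell^{\,n}u^\beta]_\alpha=\frac{n!}{\alpha!}\,(\alpha)_\beta\qquad\text{when }|\alpha|=n+|\beta|.\tag{15}$$

We show by induction on $k\ge1$ that $W-\tilde W=O(|u|^k)$ and $\psi-\tilde\psi=O(|u|^{k+1})$. This holds for $k=1$. Assume it for $k$. Let $\delta W$ be the part of $W-\tilde W$ of degree $k$, and $\delta\psi$ the part of $\psi-\tilde\psi$ of degree $k+1$. For $n\ge1$,

$$W\psi^n-\tilde W\tilde\psi^n=\ell^{\,n}\,\delta W+n\,\ell^{\,n-1}\,\delta\psi+O(|u|^{n+k+1}).$$

Use (14) with $f=(a\cdot x)^n$ and $n=|\alpha|-k$, and apply (15). For every $\alpha\in(2\mathbb N)^d$ with $|\alpha|>k$, we obtain

$$\sum_{|\beta|=k}[\delta W]_\beta\,(\alpha)_\beta+\sum_{|\beta|=k+1}[\delta\psi]_\beta\,(\alpha)_\beta=0 .$$

This polynomial in $\alpha$ vanishes on a product of infinite sets, so it is zero. Hence $\delta W=\delta\psi=0$, which completes the induction. By analyticity, $W=\tilde W$ and $\psi=\tilde\psi$.

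Now suppose that some coordinate $\Psi_i-\tilde\Psi_i$ is nonzero, with lowest homogeneous part $\delta$ of degree $k$. Use (14) and (15) with $f=x_i(a\cdot x)^{|\alpha|-k}$. They give $\sum_\beta[\delta]_\beta(\alpha)_\beta=0$ for all even $\alpha$ with $|\alpha|\ge k$. Thus $\delta=0$, a contradiction, and $\Psi=\tilde\Psi$.

Finally, set $T=\tilde K^{-1}\circ K$. It conjugates the flows and matches the decoders and reproductive values. By (7), $r=r_*-v\cdot\nabla\log R$ on $\mathcal B$, and by (5), $\mu=R^{-1}(K^{-1})_\#\nu$. The remaining identities in (3) follow. □

### A.5 Proof of Proposition 5

We use one observation. Suppose that $\nabla\cdot(\rho_tw)=0$ for all $t$, and that $\tilde v=v+w$ is smooth and complete. Then $\frac{d}{dt}\int f\circ\tilde\phi_{-t}\,d\rho_t=0$ for every test function $f$, so $\tilde v$ generates the same snapshots. The fields $w$ below are built from first integrals, as are the invisible polynomial fields in [7].

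**Part (a).** Sufficiency is Theorem 1(b). For necessity, take $v(z)=Az$.

If $A$ has a non-real eigenvalue, let $\Omega$ generate rotation of the corresponding mode. It commutes with $A$. Thus $Az$ and $(A+\Omega)z$ produce the same snapshots from any rotation-invariant density.

Otherwise, the eigenvalues are real and rationally dependent, and we may take $A$ diagonal. Since the eigenvalues are negative, an integer relation can be written $\beta\cdot\lambda=\beta'\cdot\lambda$, with nonzero $\beta,\beta'\in\mathbb N^d$ of disjoint supports. Relabel so that $\beta_1>0$ and $\beta'_2>0$. Put $z'=(z_3,\dots,z_d)$ and

$$H=z^{2\beta}+z^{2\beta'},\qquad w=(\partial_{z_2}H,\,-\partial_{z_1}H,\,0,\dots,0).$$

Take a density $\chi(H,z')$, with $\chi$ smooth and compactly supported in $(0,\infty)^{d-1}$. It has compact support. Since $H\circ e^{tA}=e^{2t\beta\cdot\lambda}H$, every $\rho_t$ is a function of $(H,z')$. The field $w$ is nonzero, is divergence-free, and annihilates $H$ and $z'$. Hence $\nabla\cdot(\rho_tw)=0$.

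It remains to check that $v+w$ is complete. Along its trajectories, $H$ and the coordinates of $z'$ evolve exponentially. Write

$$H=a(z')\,z_1^{2\beta_1}+a'(z')\,z_2^{2\beta_2'}.$$

Each of the monomials $a,a'$ is either positive or identically zero along a trajectory. If both are positive, $H$ bounds $z_1$ and $z_2$ on bounded time intervals. If one vanishes, one of $z_1,z_2$ evolves linearly, and the other solves a linear equation forced by it. In neither case is there blow-up.

**Part (b).** Work in linear coordinates. For $y\ne0$, let $\tau(y)$ be the unique time at which $\sum_j|u_j(e^{tA}y)|^2=1$. This function is smooth and proper on $\mathbb R^d\setminus\{0\}$, and $\tau(e^{tA}y)=\tau(y)-t$.

Take a density $\chi(\tau)$ with $\chi\in C_c^\infty(\mathbb R)$, and put

$$w=\chi(\tau)\,(\partial_{y_2}\tau,\,-\partial_{y_1}\tau,\,0,\dots,0).$$

Every $\rho_t$ is a function of $\tau$, so $\nabla\cdot(\rho_tw)=0$. The field $w$ is nonzero because the level sets of $\tau$ are ellipsoids. Pulled back by $K$, it is compactly supported in $\mathcal B$, so $v+w$ is smooth and complete. □

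## B Proof of Theorem 4

**Lemma 9 (Prony stability).** *Let $(q_\alpha)$ and $(\tilde q_\beta)$ be two families of $m$ points in the closed unit disc, each $\delta$-separated. Suppose that vectors $a_\alpha,\tilde a_\beta$ satisfy*

$$\Big|\sum_\alpha a_\alpha q_\alpha^k-\sum_\beta\tilde a_\beta\tilde q_\beta^k\Big|\le\eta,\qquad 0\le k<2m .$$

*Fix $\alpha$, and let $\tilde q_\beta$ be a point of the second family nearest to $q_\alpha$. Then $|a_\alpha|\,|q_\alpha-\tilde q_\beta|\le C\eta$. If $|q_\alpha-\tilde q_\beta|\le\delta/2$, then also $|a_\alpha-\tilde a_\beta|\le C\eta$. Here $C=C(m,\delta)$.*

*Proof.* Let

$$\pi(q)=\prod_{\alpha'\ne\alpha}(q-q_{\alpha'})\prod_{\beta'\neq\beta}(q-\tilde q_{\beta'}).$$

Its coefficients are bounded in terms of $m$. Every root is at distance at least $\delta/2$ from $q_\alpha$. Combining the hypotheses according to the coefficients of $\pi(q)(q-\tilde q_\beta)$ gives the first bound.

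Combining them according to the coefficients of $\pi$ gives $|a_\alpha\pi(q_\alpha)-\tilde a_\beta\pi(\tilde q_\beta)|\le C\eta$. Since $\pi$ is Lipschitz on the disc, the first bound then yields $|\pi(\tilde q_\beta)|\,|a_\alpha-\tilde a_\beta|\le C\eta$. Under the additional hypothesis, every root is at distance at least $\delta/2$ from $\tilde q_\beta$, and the second bound follows. □

Below, $\lesssim$ hides constants depending only on $d,G,\Lambda,L,N$.

**Step 1: Reduction to exponential sums.** Let $\tilde\theta$ be the fitted model. Let $\eta$ be $n^{-1/2}$ plus the largest sampling error among the empirical moments. Fourth moments are bounded, so $\mathbb E\eta\lesssim n^{-1/2}$. By the choice of $\tilde\theta$, the first and second moments of the two models differ by $\lesssim\eta$ at each $t_k$.

Truncate the Taylor expansions of these moments at $|\alpha|<N$. The remainder is $\lesssim e^{-Nt_0}=n^{-1/2}$. What is left is an exponential sum in $k$ with the $m$ nodes

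$$q_\alpha=\exp\big(\alpha\cdot\lambda/(N\Lambda)\big).$$

The exponents lie in the closed unit disc, where $\exp$ is bi-Lipschitz. By the spectral condition, the nodes of each model are $\delta$-separated for a fixed $\delta>0$.

For first moments, the coefficient at the common node $q_0=\tilde q_0=1$ is $\Psi(0)$. Lemma 9 gives $|\Psi(0)-\tilde\Psi(0)|\lesssim\eta$. Hence the matrices

$$S(t_k)=\mathbb E\,(X-\Psi(0))(X-\Psi(0))^\top$$

of the two models also differ by $\lesssim\eta$. In the exponential sum for $S$, the noise contributes only at $\alpha=0$, and the coefficients with $|\alpha|=1$ vanish. Moreover,

$$a_{2e_j}=m_{2e_j}\,e^{2\lambda_jt_0}\,c_jc_j^\top,\qquad\|a_{2e_j}\|\ge n^{-\Lambda/N}/L .$$

Put $\zeta=\eta\,n^{\Lambda/N}$. It suffices to prove $\|\hat{\mathbf J}-\mathbf J\|\lesssim\zeta$. The matrix $\mathbf J=\mathbf V\operatorname{diag}(\lambda)\mathbf V^+$ is bounded on $\mathcal C$, so we may assume that $\zeta$ is smaller than a suitable constant.

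**Step 2: Eigenvalues.** By Lemma 9, for each $j$ there is $\beta_j$ with $|\beta_j|<N$ such that

$$|2\lambda_j-\beta_j\cdot\tilde\lambda|\lesssim\zeta,\qquad\|a_{2e_j}-\tilde a_{\beta_j}\|\lesssim\zeta\,\|a_{2e_j}\|.\tag{16}$$

The first bound excludes $\beta_j=0$, and the second excludes $|\beta_j|=1$.

Let $\mathsf E$ have rows $\beta_j$, and define $\mathsf F$ by exchanging the two models. Then $|(\mathsf{EF}-4I)\lambda|\lesssim\zeta$. Each row of $\mathsf{EF}-4I$ is an integer vector of $\ell^1$-norm at most $N^2+4$. For small $\zeta$, the spectral condition therefore forces $\mathsf{EF}=4I$. By Lemma 8, after relabeling, $\beta_j=2e_j$ and $|\lambda_j-\tilde\lambda_j|\lesssim\zeta$.

**Step 3: Eigenvectors.** By (16), there are scalars $s_j$ with $\|c_jc_j^\top-s_j\tilde c_j\tilde c_j^\top\|\lesssim\zeta$. Multiply by $\overline{c_j}$ and use $c_j^\top\overline{c_j}=1$. This gives $|c_j-s_j'\tilde c_j|\lesssim\zeta$ for some nonzero scalars $s_j'$.

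Rescaling the columns of $\tilde{\mathbf V}$ does not change $\hat{\mathbf J}=\tilde{\mathbf V}\operatorname{diag}(\tilde\lambda)\tilde{\mathbf V}^+$. So we may assume that $\|\mathbf V-\tilde{\mathbf V}\|\lesssim\zeta$. The pseudoinverse is Lipschitz on matrices of full column rank with smallest singular value at least $1/(2L)$. Hence $\|\hat{\mathbf J}-\mathbf J\|\lesssim\zeta$, and taking expectations gives

$$\mathbb E\,\|\hat{\mathbf J}-\mathbf J\|\lesssim n^{-1/2+\Lambda/N}.\qquad\square$$
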